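\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Quantum Consensus under Switching Interactions: A Short Proof from One Seminorm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Shi, Dong, Petersen and Johansson on networks of $n$ qubits driven by swapping operators, with constant positive weights, over an undirected graph that switches with a positive dwell time. The theorem says that consensus is globally exponential exactly when the graph is jointly connected over all windows of some fixed length, and globally asymptotic exactly when it is jointly connected after every time. We add up the distances between the state and its images under all swaps. By the triangle inequality, the decrease of this sum bounds the length of the trajectory. One contraction estimate follows, and it proves sufficiency in both cases. In the exponential case it also gives an explicit rate, of order $n^{-3}$ when the window length, dwell time and smallest weight are fixed. Synchronization for permutation-invariant Hamiltonians is recovered as a consequence.
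\end{abstract}

\section{Introduction}

A basic question about a networked system is how much interaction its nodes need in order to agree. For classical agents with symmetric links the answer is joint connectivity: the links may come and go, provided that together they keep connecting the network \cite{Moreau,ShiJohansson,HT}. In a network of qubits, agreement can be expressed as invariance of the joint state under permutations of the qubits. Mazzarella, Sarlette and Ticozzi \cite{MST} studied this notion and reached it by a gossip algorithm built from swaps, which they later extended to actions of finite groups \cite{MTS}.

Continuous-time versions appeared in \cite{TMS} and \cite{SDPJ}. Shi \emph{et al.} \cite[Theorem 5]{SDPJ} found necessary and sufficient conditions for exponential and for asymptotic consensus under switching graphs. Their proof passes to an induced graph on the $4^n$ entries of the density matrix, identifies its components, and applies two convergence theorems of \cite{ShiJohansson} to each component. Shi, Fu and Petersen \cite{SFP} treated switching permutations by a similar reduction to the cut-balance theorem of Hendrickx and Tsitsiklis \cite{HT}. Ticozzi \emph{et al.} \cite{TMS} gave quadratic and entropic Lyapunov functions, and noted that limit-set arguments extend their analysis to uniformly jointly connected graphs. Sufficiency in the asymptotic case can also be deduced from the theorem of Goebel and Sanfelice \cite{GS} on switched gradient flows, whose proof examines limit points and gives no rate.

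Our starting point is an idea from classical gossiping. Liu, Mou, Morse, Anderson and Yu \cite{Liu1,Liu2} measure disagreement by $\sum_{j<k}|x_j-x_k|$, which drops by at least $|x_j-x_k|$ when agents $j$ and $k$ average their values. A correlated quantum state is not a list of node values, but it can still be compared with its image under a swap. This paper shows that the comparison is all that is needed. Its contributions are the following.

\begin{itemize}
\item We introduce the seminorm $W(\rho)=\sum_{j<k}\|U_{jk}\rho U_{jk}^\dag-\rho\|$. Along the consensus master equation, $W$ decreases by at least twice the distance travelled. Consequently it shrinks by a fixed factor over any interval, however long, in which the edges with integrated weight above a fixed threshold connect the network.

\item We deduce both parts of \cite[Theorem 5]{SDPJ} under their original assumptions: undirected graphs, constant positive weights and a positive dwell time. The proof uses no induced graph, spectral theory, compactness argument or classical consensus theorem. Under uniform joint connectivity it gives an explicit rate in trace norm.

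\item We recover the synchronization theorem \cite[Theorem 6]{SDPJ}, which assumes the same connectivity conditions and a Hamiltonian commuting with all permutations.
\end{itemize}

The connectivity criteria belong to \cite{SDPJ}; what we offer is the proof and the estimate it yields. Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} describes the model. Section~\ref{sec:seminorm} presents the seminorm and its two estimates. Section~\ref{sec:main} states the consensus and synchronization theorems, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prelim}

This section recalls the few facts about permutations and quantum states that we use.

\subsection{Graphs and Permutations}

Let $\mathsf V=\{1,\dots,n\}$ with $n\ge2$, let $\mathbf P$ be its permutation group, and let $\mathsf K$ be the set of all unordered pairs of distinct nodes. We identify a pair $e=\{j,k\}$ with the transposition of $j$ and $k$. Three elementary facts are needed.

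\begin{itemize}
\item[(P1)] For each $e\in\mathsf K$, the map $f\mapsto efe$ is a bijection of $\mathsf K$.
\item[(P2)] Every permutation is a product of distinct transpositions. Indeed, each of its disjoint cycles factors as $(i_1\,i_2)(i_2\,i_3)\cdots(i_{m-1}\,i_m)$.
\item[(P3)] If $(\mathsf V,\mathsf E)$ is connected, every transposition is a product of fewer than $2n$ elements of $\mathsf E$. Indeed, if $e_1,\dots,e_m$ are the successive edges of a path from $j$ to $k$, then $(j\,k)=e_1\cdots e_{m-1}e_me_{m-1}\cdots e_1$.
\end{itemize}

\subsection{Quantum Systems}

The state of $n$ qubits is a density operator $\rho$, that is, a positive semidefinite operator of trace one on $(\mathbb C^2)^{\otimes n}$. Tracing out all qubits but the $k$th gives the reduced state $\rho^k$. We use the trace norm $\|X\|={\rm Tr}\sqrt{X^\dag X}$, which is unitarily invariant and does not increase under partial traces \cite{NC}. Since the dimension is finite, any other norm gives the same notions of convergence.

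For $\pi\in\mathbf P$, let $U_\pi$ be the unitary that moves the content of qubit $i$ to qubit $\pi(i)$. For $e=\{j,k\}$, $U_e=U_{jk}$ is the swapping operator. Put
$$
S_\pi X=U_\pi XU_\pi^\dag,\qquad \mathscr P_\ast X=\frac1{n!}\sum_{\pi\in\mathbf P}S_\pi X .
$$
The maps $S_\pi$ are linear isometries, with $S_\pi S_\tau=S_{\pi\tau}$ and $S_\pi\mathscr P_\ast=\mathscr P_\ast S_\pi=\mathscr P_\ast$. The operator $\mathscr P_\ast\rho$ is the quantum average of \cite{MST}.

\section{The Master Equations and the Consensus Problem}\label{sec:model}

The model and the objectives below are those of \cite{SDPJ}.

\subsection{Switching Interaction Graphs}

At time $t\ge0$ the qubits interact along an edge set $\mathsf E_{\sigma(t)}\subseteq\mathsf K$. The signal $\sigma$ is constant on each interval between switching instants, and these instants are at least $\tau_D>0$ apart. For $s<t\le\infty$, the joint graph is
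$$
\mathsf G([s,t))=\Big(\mathsf V,\bigcup_{u\in[s,t)}\mathsf E_{\sigma(u)}\Big).
$$
Each pair $e$ has a constant weight $\alpha_e>0$, and $\alpha_\ast=\min_e\alpha_e$. We set $a_e(t)=\alpha_e$ if $e\in\mathsf E_{\sigma(t)}$, and $a_e(t)=0$ otherwise.

\subsection{Dynamics}

With a time-invariant Hamiltonian $H$, the state obeys the synchronization master equation
\begin{equation}\label{eq:sync}
\dot\rho=-\frac{\imath}{\hbar}[H,\rho]+\sum_{e\in\mathsf K}a_e(t)\,(S_e\rho-\rho).
\end{equation}
The case $H=0$ is the consensus master equation
\begin{equation}\label{eq:cons}
\dot\rho=\sum_{e\in\mathsf K}a_e(t)\,(S_e\rho-\rho).
\end{equation}
Solutions are locally absolutely continuous and satisfy the equation almost everywhere. Since $\mathscr P_\ast S_e=\mathscr P_\ast$, the average $\mathscr P_\ast\rho(t)$ is constant along (\ref{eq:cons}).

\subsection{Objectives}

Both definitions quantify over all initial times $t_0\ge0$ and all density operators $\rho_0=\rho(t_0)$.

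\begin{definition}\label{def:cons}
The system (\ref{eq:cons}) achieves global asymptotic consensus if $\rho(t)\to\mathscr P_\ast\rho_0$ as $t\to\infty$. It achieves global exponential consensus if there are $\gamma>0$, and $C(\rho_0)>0$ depending only on the initial state, such that
$$
\|\rho(t)-\mathscr P_\ast\rho_0\|\le C(\rho_0)\exp\big(-\gamma(t-t_0)\big),\qquad t\ge t_0 .
$$
\end{definition}

\begin{definition}
The system (\ref{eq:sync}) achieves global asymptotic, respectively exponential, synchronization if $\rho^k(t)-\rho^m(t)$ tends to zero in the corresponding sense for all $k,m\in\mathsf V$.
\end{definition}

\section{The Swapping Seminorm}\label{sec:seminorm}

In this section we define a measure of disagreement and prove two estimates for it. The dwell time plays no role here: the $a_e$ may be any nonnegative, locally integrable functions.

\subsection{Measuring Disagreement}

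\begin{definition}
For an operator $X$ and $\pi\in\mathbf P$, let $d_\pi(X)=\|S_\pi X-X\|$. The swapping seminorm is
$$
W(X)=\sum_{f\in\mathsf K}d_f(X).
$$
\end{definition}

The sum includes every pair of qubits, whether or not the pair ever interacts. Each $d_\pi$ is a seminorm with $d_\pi(X)\le2\|X\|$. Because the $S_\pi$ are isometries,
\begin{equation}\label{eq:basic}
d_{\pi\tau}(X)\le d_\pi(X)+d_\tau(X),\qquad d_f(S_eX)=d_{efe}(X).
\end{equation}
Combining these relations with (P1) and (P2) gives
\begin{equation}\label{eq:W}
W(S_eX)=W(X),\qquad \|X-\mathscr P_\ast X\|\le\max_{\pi\in\mathbf P} d_\pi(X)\le W(X).
\end{equation}

\subsection{Dissipation and Contraction}

The first lemma says how fast $W$ decreases. Its proof is in Appendix A.

\begin{lemma}\label{lem:diss}
Let $\rho$ solve (\ref{eq:cons}), and let $D(u)=\sum_e a_e(u)\,d_e(\rho(u))$. Then for $s\le t$,
$$
2\int_s^tD(u)\,du\le W(\rho(s))-W(\rho(t)).
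$$
In particular, $W(\rho(t))$ is nonincreasing.
\end{lemma}

Note that $\|\dot\rho\|\le D$. If $W$ drops only a little over an interval, then the state has barely moved, and each swap that acted for long enough must nearly fix it. When those swaps connect the network, $W$ was small to begin with. The second lemma, proved in Appendix B, is the quantitative form of this observation.

\begin{lemma}\label{lem:contr}
Let $\rho$ solve (\ref{eq:cons}) and let $\delta>0$. Suppose that the pairs $e$ with $\int_s^ta_e(u)\,du\ge\delta$ form a connected graph on $\mathsf V$. Then
$$
W(\rho(t))\le\Big(1-\frac1\kappa\Big)W(\rho(s)),\qquad \kappa=n^3\Big(1+\frac1{2\delta}\Big).
$$
\end{lemma}

\subsection{Discussions}

\subsubsection{Why Not a Quadratic Function?}

The squared Hilbert--Schmidt distance to consensus dissipates the \emph{squares} of the swap distances \cite{TMS}. This bounds the displacement of the state only with a factor that grows with the length of the interval. When the waiting times between interactions are unbounded, a further argument about limit points is therefore added, as in \cite{GS}. Lemma~\ref{lem:diss} dissipates the distances themselves. As a result $t-s$ does not enter $\kappa$, and the exponential and asymptotic cases have the same proof.

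\subsubsection{Classical Antecedents}

If $S_\pi$ permutes the coordinates of $x\in\mathbb R^n$ and the norm is $\ell^1$, then $W(x)=2\sum_{j<k}|x_j-x_k|$. Inequality (\ref{eq:mid}) in Appendix A then reduces to the gossip inequality of Liu \emph{et al.} \cite{Liu1,Liu2}. The step taken here is to derive it from the conjugation invariance (P1), which makes it valid for every isometric action of $\mathbf P$. A classical counterpart of the finiteness of $\int D$ is \cite[Theorem 1(b)]{HT}, obtained there by sorting the node values. Bounding a transposition by a path of edges is the familiar comparison device of Diaconis and Saloff-Coste \cite{DSC}. None of these results is invoked in our proofs.

\section{Consensus and Synchronization}\label{sec:main}

We now return to the switching model of Section~\ref{sec:model}, with constant weights and dwell time $\tau_D$.

\subsection{Conditions for Consensus}

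Parts (i) and (ii) below are \cite[Theorem 5]{SDPJ}. The proof is given in Appendix C.

\begin{theorem}\label{thm:cons}
(i) The system (\ref{eq:cons}) achieves global exponential consensus if and only if there is $T>0$ such that $\mathsf G([t,t+T))$ is connected for every $t\ge0$. For such a $T$,
\begin{equation}\label{eq:rate}
\|\rho(t)-\mathscr P_\ast\rho_0\|\le2W(\rho_0)\exp\Big(-\frac{t-t_0}{\kappa\,(T+2\tau_D)}\Big),\qquad \kappa=n^3\Big(1+\frac1{2\alpha_\ast\tau_D}\Big).
\end{equation}

\noindent(ii) The system (\ref{eq:cons}) achieves global asymptotic consensus if and only if $\mathsf G([t,\infty))$ is connected for every $t\ge0$.
\end{theorem}

\begin{remark}
A density operator has $W(\rho_0)\le n(n-1)$. For fixed $T$, $\tau_D$ and $\alpha_\ast$, the error in (\ref{eq:rate}) is thus at most $\varepsilon\in(0,1)$ after a time $O(n^3\log(n/\varepsilon))$. We do not claim that this order is optimal.
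\end{remark}

\begin{remark}
The sufficiency proof works for arbitrary initial matrices, and the necessity proof uses only computational basis states. The theorem therefore also holds when $\rho_0$ ranges over all of $\mathbb C^{2^n\times2^n}$, as is allowed in \cite{SDPJ}.
\end{remark}

\subsection{Adding a Hamiltonian}

The next statement is \cite[Theorem 6]{SDPJ}. Appendix D derives it by the same change of frame as in that paper.

\begin{theorem}\label{thm:sync}
Suppose that $[H,U_\pi]=0$ for all $\pi\in\mathbf P$. The system (\ref{eq:sync}) achieves global exponential synchronization under the connectivity condition of Theorem~\ref{thm:cons}(i), and global asymptotic synchronization under that of Theorem~\ref{thm:cons}(ii).
\end{theorem}

\subsection{Discussions}

Although the induced graph is not needed above, its link with consensus \cite[Theorem 1]{SDPJ} is easily recovered. Fix a connected graph $(\mathsf V,\mathsf E)$. The induced graph has the matrix units $|q\rangle\langle p|$, $q,p\in\{0,1\}^n$, as nodes. Two of them are adjacent when some $S_e$ with $e\in\mathsf E$ exchanges them. By (P2) and (P3), its components are the orbits of $\mathbf P$. The map $\mathscr P_\ast$ replaces each matrix entry by the mean over its orbit. Hence $\rho(t)\to\mathscr P_\ast\rho_0$ says precisely that the entries reach average consensus on each component. The counting and regularity results for this graph in \cite{SDPJ} are a separate matter and are not revisited here.

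\subsection{An Example}

Take three qubits and $\rho_0=|100\rangle\langle100|$ at $t_0=0$. Let $\{1,2\}$ be the only active edge, with weight one. With $z=\exp(-2t)$,
$$
\rho(t)=\frac{1+z}2\,|100\rangle\langle100|+\frac{1-z}2\,|010\rangle\langle010|,
$$
so that $d_{12}=2z$, $d_{13}=1+z$ and $d_{23}=1-z$. The term $d_{23}$ increases, but the pair $\{1,3\}$, its conjugate under the active swap, compensates for it. The sum $W=2+2z$ satisfies $\dot W=-2D$, so Lemma~\ref{lem:diss} holds here with equality.

\section{Conclusions}\label{sec:concl}

We have reproved the connectivity criteria of \cite{SDPJ} for swap dynamics on undirected switching graphs with a dwell time. The argument rests on a seminorm that is invariant under swaps and whose decrease bounds the length of the trajectory. It uses the swaps only as isometries obeying the relations of the permutation group. Interactions through longer cycles, as in \cite{SFP}, are not covered, and it would be interesting to find an equally direct estimate for them.

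\section*{Appendices}

\subsection*{Appendix A. Proof of Lemma \ref{lem:diss}}

Let $M_eX=\frac12(X+S_eX)$. For every $f\in\mathsf K$ the triangle inequality gives
$$
d_f(M_eX)\le\tfrac12d_f(X)+\tfrac12d_f(S_eX).
$$
For $f=e$, the left side is $0$ and the right side is $d_e(X)$. Summing over $f$, keeping this slack, and using $W(S_eX)=W(X)$, we obtain
\begin{equation}\label{eq:mid}
W(M_eX)\le W(X)-d_e(X).
\end{equation}
By (\ref{eq:cons}), for almost every $u$ and as $h\downarrow0$,
$$
\rho(u+h)=\Big(1-2h\sum_ea_e(u)\Big)\rho(u)+2h\sum_ea_e(u)\,M_e\rho(u)+o(h).
$$
For small $h$ the coefficients are nonnegative and sum to one. Since $W$ is a seminorm, (\ref{eq:mid}) gives
$$
W(\rho(u+h))\le W(\rho(u))-2hD(u)+o(h).
$$
As $W$ is Lipschitz, $W(\rho(\cdot))$ is locally absolutely continuous. Its derivative is at most $-2D$ almost everywhere, and integration proves the lemma. \hfill$\square$

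\subsection*{Appendix B. Proof of Lemma \ref{lem:contr}}

Put $\Delta=W(\rho(s))-W(\rho(t))$, so that $\int_s^tD\le\Delta/2$ by Lemma~\ref{lem:diss}. Since $\|\dot\rho\|\le D$, we have $\|\rho(u)-\rho(s)\|\le\Delta/2$ for all $u\in[s,t]$. Hence
$$
d_e(\rho(s))\le\Delta+d_e(\rho(u)).
$$
For a pair $e$ with $\int_s^ta_e\ge\delta$, average this over $u$ with weight $a_e(u)$:
$$
d_e(\rho(s))\le\Delta+\frac1\delta\int_s^tD(u)\,du\le\Big(1+\frac1{2\delta}\Big)\Delta .
$$
By (P3), each of the fewer than $n^2/2$ transpositions is a product of fewer than $2n$ such pairs. The first relation in (\ref{eq:basic}) now gives $W(\rho(s))\le\kappa\Delta$, which is the assertion. \hfill$\square$

\subsection*{Appendix C. Proof of Theorem \ref{thm:cons}}

\noindent\emph{Sufficiency.} Since $\mathscr P_\ast\rho(t)=\mathscr P_\ast\rho_0$, (\ref{eq:W}) gives $\|\rho(t)-\mathscr P_\ast\rho_0\|\le W(\rho(t))$. It is therefore enough to bound the nonincreasing function $W(\rho(t))$.

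An edge present at a time $u\ge\tau_D$ is present for a duration at least $\tau_D$ within $[u-\tau_D,u+\tau_D]$. Lemma~\ref{lem:contr} with $\delta=\alpha_\ast\tau_D$ then shows that, for $s\ge t_0$,
\begin{equation}\label{eq:step}
\mathsf G([s+\tau_D,t-\tau_D))\ \text{connected}\quad\Longrightarrow\quad W(\rho(t))\le(1-1/\kappa)\,W(\rho(s)).
\end{equation}

Under the condition in (ii), every $s$ admits a finite $t$ to which (\ref{eq:step}) applies, because there are only finitely many edges. Repeating this step gives $W(\rho(t))\to0$.

Under the condition in (i), we can always take $t=s+T+2\tau_D$. Hence
$$
W(\rho(t))\le(1-1/\kappa)^{\lfloor(t-t_0)/(T+2\tau_D)\rfloor}\,W(\rho_0),\qquad t\ge t_0 .
$$
This implies (\ref{eq:rate}), since $1-1/\kappa\le\exp(-1/\kappa)$ and $\exp(1/\kappa)<2$.

\medskip

\noindent\emph{Necessity.} For a nonempty proper subset $A\subset\mathsf V$, let $\rho_A=|q\rangle\langle q|$, where $q\in\{0,1\}^n$ is the indicator of $A$. A swap fixes $\rho_A$ exactly when it does not join $A$ to its complement. In particular, $\rho_A\ne\mathscr P_\ast\rho_A$. If $\mathsf G([t,t'))$ is disconnected and $A$ is one of its components, the solution started from $\rho_A$ at time $t$ remains at $\rho_A$ until time $t'$. Taking $t'=\infty$ proves necessity in (ii).

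For (i), let $C$ and $\gamma$ be as in Definition~\ref{def:cons}. Choose $T>0$ so large that
$$
C(\rho_A)\exp(-\gamma T)<\|\rho_A-\mathscr P_\ast\rho_A\|
$$
for each of the finitely many sets $A$. No solution started from any $\rho_A$ can then remain there for time $T$. So $\mathsf G([t,t+T))$ is connected for every $t\ge0$. \hfill$\square$

\subsection*{Appendix D. Proof of Theorem \ref{thm:sync}}

Let $R(t)=\exp(-\imath H(t-t_0)/\hbar)$, which commutes with every $U_\pi$. If $\rho$ solves (\ref{eq:sync}), differentiation shows that $\tilde\rho=R^\dag\rho R$ solves (\ref{eq:cons}), with the same initial state. The operator $\rho_\ast=R\,(\mathscr P_\ast\rho_0)R^\dag$ is permutation invariant, so all its reduced states are equal. Therefore
$$
\|\rho^k(t)-\rho^m(t)\|\le2\|\rho(t)-\rho_\ast(t)\|=2\|\tilde\rho(t)-\mathscr P_\ast\rho_0\|,
$$
and Theorem~\ref{thm:cons} applies to the right side. \hfill$\square$

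\end{document}
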